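# The Exact Convergence Rate of Incremental One-Class Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence rate of the OneClassMaxMinOver (OMMO) algorithm of Labusch, Timm and Martinetz, who stated a rate of $\mathcal O(1/\sqrt t)$ and expected $\mathcal O(1/t)$. We prove that the worst-case margin error after $t$ iterations is $\Theta\big((1-\rho_*^2)\ln t/(\rho_* t)\big)$, where $\rho_*$ is the maximum margin. The logarithm is needed only rarely: the fraction of iterations whose error exceeds $s$ times the $1/t$ rate decays exponentially in $s$, and this is sharp as well. For a fixed number of samples we obtain $\mathcal O(1/t)$ at every iteration, with a constant that depends only on this number and on $\rho_*$. We also give matching bounds for the angle to the optimal direction and for the time after which only support vectors are stored.

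## 1 Introduction

A one-class support vector machine separates the training samples from the origin of a feature space with maximum margin [2]. Labusch, Timm and Martinetz [1] showed that a perceptron-like rule, OMMO, finds this hyperplane. In each iteration the rule adds the sample with the lowest score twice and removes the stored sample with the highest score once. It has no step size and needs only two columns of the kernel matrix per iteration.

The main theorem of [1] says that the angle $\gamma_t$ between the current and the optimal weight vector tends to zero. Its proof gives

$$\cos\gamma_t\ge 1-\frac{3}{\rho_*\sqrt t}\ . \tag{1}$$

This bounds the angle, and through it the margin error, by $\mathcal O(t^{-1/4})$. A second theorem says that all non-support vectors are eventually removed, without a bound on the time. In their conclusions the authors anticipate a rate of $\mathcal O(1/t)$.

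In this work we settle how fast the unmodified algorithm converges. For the margin, $\mathcal O(1/t)$ holds at most iterations, and at all iterations if the number of samples is bounded. Uniformly over all datasets it fails by exactly a factor of order $\ln t$. For the angle, the uniform rate is exactly $1/\sqrt t$.

## 2 Previous Work

OMMO descends from MinOver [3] and MaxMinOver [4]. Martinetz [5] proved a rate of $\mathcal O(1/\sqrt t)$ for MinOver, and $\mathcal O(1/t)$ on each fixed dataset; see also [6]. The faster rate rests on the boundedness of the component of the weight vector orthogonal to the solution. That bound depends on the position of the samples, and it is not uniform even in fixed dimension [7]. Our bounds on the margin contain no such constant.

Finding the maximum margin amounts to finding the point of a polytope nearest to the origin. Frank–Wolfe methods for this problem reach an error of $\mathcal O(1/t)$ at the best of their first $t$ iterates, and this order is optimal for solutions built from $t$ samples [8, 9]. Variants with away steps converge linearly at a rate that depends on the geometry [10], and they identify the support in finite time [11]. Accelerated methods reach $1/t^2$ up to logarithms, but use the whole kernel matrix in each iteration [12]. None of these results covers the iterates of OMMO.

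Our proofs are closest to work on the last iterate of the subgradient method. Shamir and Zhang [13] compare later iterates with an earlier one and lose a logarithm, which is necessary [14, 15]. Beretta et al. [16] remove it in fixed dimension by showing that the last visits to successive levels give pairwise obtuse vectors. Their lower bound uses nearly opposite pairs of vectors in phases of geometrically decreasing length. We use all three ideas.

These theorems do not apply to OMMO, because the set of samples that may be forgotten changes with time. The subgradient inequality therefore fails for single steps, and Proposition 2 replaces it by an inequality for net changes. In the lower bound we must in addition keep all samples at unit norm and control which sample is forgotten. Our step from averages over intervals to an exponential tail is in the spirit of the John–Nirenberg inequality [17].

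## 3 OneClassMaxMinOver

Let $\mathcal X=\{x_1,\dots,x_L\}$ be a set of unit vectors in feature space whose convex hull does not contain the origin. Let $p$ be the point of the hull closest to the origin. Then

$$p^Tx_i\ge\|p\|^2\quad\text{for all } i,\qquad \min_i w^Tx_i\le w^Tp\quad\text{for all } w. \tag{2}$$

Hence the maximum margin is $\rho_*=\|p\|$ and the optimal direction is $w_*=p/\rho_*$. We exclude the trivial case $\rho_*=1$ and put

$$R=\sqrt{1-\rho_*^2}\ .$$

By (2), every sample lies within distance $R$ of $p$. As in [1], a support vector is a sample with $w_*^Tx=\rho_*$.

The algorithm keeps integer counters $\alpha_i(t)\ge0$, initially zero, and the weight vector $w_t=\sum_i\alpha_i(t)x_i$. The set $\mathcal X'(t)$ of stored samples consists of those with a positive counter. In iteration $t$ the algorithm selects

$$x_{\min}(t)\in\arg\min_{x\in\mathcal X}w_t^Tx,\qquad x_{\max}(t)\in\arg\max_{x\in\mathcal X'(t)}w_t^Tx .$$

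It *learns* $x_{\min}(t)$ by adding 2 to its counter and *forgets* $x_{\max}(t)$ by subtracting 1 from its counter:

$$w_{t+1}=w_t+2x_{\min}(t)-x_{\max}(t). \tag{3}$$

At $t=0$ nothing is stored, and we set $x_{\max}(0)=x_{\min}(0)$. The counters then sum to $t$, as the proof of (1) assumes. Ties may be broken arbitrarily in this section. The margin at time $t\ge1$ is

$$\rho_t=\frac{\min_i w_t^Tx_i}{\|w_t\|}\ .$$

We prove the following in Section 3.1:

- The margin error $\rho_*-\rho_t$ is $\mathcal O(\ln t/t)$ at every iteration and $\mathcal O(1/t)$ at most iterations.
- For fixed $L$ it is $\mathcal O(1/t)$ at every iteration.
- Every stored sample lies within $\mathcal O(1/\sqrt t)$ of the hyperplane that contains the support vectors.

The lower bounds follow in Section 4.

### 3.1 Proof of Convergence

Write $m_t=w_t^Tx_{\min}(t)$ and $M_t=w_t^Tx_{\max}(t)$, and define

$$B=9R^2,\qquad f_t=\rho_*^2t+M_t-2m_t,\qquad \Phi_t=\|w_t\|^2-\rho_*^2t^2 .$$

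In particular $f_0=\Phi_0=0$. Let $u_t=w_t-tp$ and $\eta_t=p^Tu_t$. Since the counters sum to $t$, (2) gives

$$\eta_t\ge0,\qquad \Phi_t=\|u_t\|^2+2t\eta_t\ge0,\qquad m_t\le\rho_*^2t+\eta_t . \tag{4}$$

**Proposition 1.** *For $t\ge1$ we have $f_t\ge2\rho_*t\,(\rho_*-\rho_t)\ge0$. For $0\le k<l$,*

$$\Phi_l-\Phi_k\le B(l-k)-2\sum_{t=k}^{l-1}f_t . \tag{5}$$

*Consequently, for all $t$,*

$$\sum_{k<t}f_k\le \frac{Bt}2,\qquad \|u_t\|^2\le\Phi_t\le Bt,\qquad \eta_t\le \frac B2 . \tag{6}$$

*Proof.* Expanding the square shows that

$$f_t=2\|w_t\|(\rho_*-\rho_t)+\Big(M_t-\frac{\|w_t\|^2}{t}\Big)+\frac{(\|w_t\|-\rho_*t)^2}{t}\ .$$

The middle term is nonnegative, because $\|w_t\|^2/t$ is a weighted mean of the values $w_t^Tx$ over the stored samples. Since $\|w_t\|\ge\rho_*t$, the first claim follows.

For any two samples $x,x'$ we have

$$\|2x-x'\|^2=1+2\|x-x'\|^2\le1+8R^2=\rho_*^2+B .$$

With (3) this gives

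$$\Phi_{t+1}-\Phi_t\le 2(2m_t-M_t)+\rho_*^2+B-\rho_*^2(2t+1)=B-2f_t .$$

Summation yields (5). Taking $k=0$ and using (4) yields (6). □

So $f_t$ is bounded on average. The next proposition shows that on any interval its average exceeds its initial value by at most $B$.

**Proposition 2.** *Let $0\le k<l$ and $n=l-k$. For every time $k'$ with $\mathcal X'(k)\subseteq\mathcal X'(k')$,*

$$w_{k'}^T(w_l-w_k)\ge n\,(\rho_*^2k'-f_{k'}). \tag{7}$$

*Moreover,*

$$\sum_{t=k}^{l-1}(f_t-f_k)\le Bn . \tag{8}$$

*Proof.* Consider the net changes $\alpha_i(l)-\alpha_i(k)$, and let $-Q$ be the sum of the negative ones. Each iteration forgets once, so $Q\le n$. The positive changes sum to $n+Q$. A counter with a negative net change was positive at time $k$, so its sample belongs to $\mathcal X'(k')$. Therefore

$$w_{k'}^T(w_l-w_k)\ge(n+Q)m_{k'}-QM_{k'}\ge n(2m_{k'}-M_{k'}),$$

which is (7).

Put $\Delta=w_l-w_k$. From $\|\Delta-np\|^2\ge0$, (4) and (6) we obtain

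$$\|\Delta\|^2\ge\rho_*^2n^2+2n(\eta_l-\eta_k)\ge\rho_*^2n^2-Bn .$$

Together with (7) for $k'=k$, this gives

$$\Phi_l-\Phi_k=2w_k^T\Delta+\|\Delta\|^2-\rho_*^2(2kn+n^2)\ge-2nf_k-Bn .$$

Comparison with (5) proves (8). □

**Theorem 1.** *For every integer $T\ge1$ and every $s\ge0$, fewer than $Te^{-s}$ of the iterations $t\in\{1,\dots,T\}$ violate*

$$\rho_*-\rho_t\le\frac{9R^2\,(s+\frac12)}{\rho_*t}\ . \tag{9}$$

*At every iteration $t\ge1$,*

$$\rho_*-\rho_t\le\frac{9R^2\,(\ln t+\frac12)}{\rho_*t}\qquad\text{and}\qquad\tan\gamma_t\le\frac{3R}{\rho_*\sqrt t}\ . \tag{10}$$

*Proof.* For $\lambda\ge0$ define

$$A(\lambda)=\{t\in\{1,\dots,T\}:f_t>\lambda\},\qquad I(\lambda)=\sum_{t\in A(\lambda)}(f_t-\lambda).$$

Split $A(\lambda)$ into maximal runs of consecutive integers. If $k+1,\dots,k+n$ is such a run, then $f_k\le\lambda$; this includes the case $k=0$. By (8),

$$\sum_{t=k+1}^{k+n}(f_t-\lambda)\le\sum_{t=k}^{k+n}(f_t-f_k)\le B(n+1)\le2Bn .$$

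Adding over the runs gives $I(\lambda)\le2B\,|A(\lambda)|$.

The function $I$ is continuous and piecewise linear, with right derivative $-|A(\lambda)|$. Hence $I(\lambda)e^{\lambda/(2B)}$ is nonincreasing. By (6), $I(0)\le B(T+1)/2\le BT$, and so

$$I(2Bs)\le BTe^{-s}.$$

Every $t\le T$ with $f_t>B(1+2s)$ contributes more than $B$ to $I(2Bs)$. There are therefore fewer than $Te^{-s}$ such $t$. All other $t\le T$ satisfy (9) by Proposition 1.

For $s=\ln T$ there is no exception. As $T$ was arbitrary,

$$f_t\le B(1+2\ln t)\qquad\text{for all }t\ge1, \tag{11}$$

which gives the first bound in (10). Finally, the component of $w_t$ along $w_*$ is at least $\rho_*t$, and the orthogonal component has length at most $\|u_t\|\le3R\sqrt t$. This gives the second bound. □

In the terms of (1), the second bound implies $\cos\gamma_t\ge1-9R^2/(2\rho_*^2t)$. We now remove the logarithm from the first bound when the number of samples is fixed.

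**Theorem 2.** *For every dataset of $L$ samples and every $T\ge1$,*

$$\rho_*-\rho_T\le\frac{23\,L\,2^L\,R^2}{\rho_*T}\ .$$

*Proof.* Let $r$ be the number of integers $j\ge1$ with $5Bj<f_T$, so that $f_T\le5B(r+1)$. For $1\le j\le r$, let $k_j$ be the last time $k\le T$ with $f_k\le5Bj$. Since $f_1\le B$ by (6), we have $1\le k_j<T$.

Inequality (8) with $n=2$ gives $f_{k+1}\le f_k+2B$. Also $5Bj\,(T-k_j)\le\sum_{t\le T}f_t\le BT$. Thus

$$(5j-2)B<f_{k_j}\le5jB,\qquad \frac T{k_j}\le\frac{5j}{5j-1}\ . \tag{12}$$

Write $\bar w_t=w_t/t$. We claim that

$$i<j\ \text{ and }\ \mathcal X'(k_i)=\mathcal X'(k_j)\quad\Longrightarrow\quad(\bar w_{k_i}-\bar w_T)^T(\bar w_{k_j}-\bar w_T)<0 . \tag{13}$$

Put $k'=k_i$, $k=k_j$, $n=T-k$ and $\Delta=w_T-w_k$. We need three estimates. First, (7) gives

$$\bar w_{k'}^T\Delta\ge n\Big(\rho_*^2-\frac{f_{k'}}{k'}\Big).$$

Second, $f_t\ge f_k$ for $k\le t\le T$. Using (5), and (7) with $k$ in place of $k'$, we get

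$$w_T^T\Delta=\Phi_T-\Phi_k+\rho_*^2n(T+k)-w_k^T\Delta\le n\,(\rho_*^2T-f_k+B).$$

Third, $\|\bar w_T\|\ge\rho_*$ and (6) give

$$(\bar w_{k'}-\bar w_T)^T\bar w_T\le\tfrac12\big(\|\bar w_{k'}\|^2-\|\bar w_T\|^2\big)\le\frac B{2k'}\ .$$

Since $k(\bar w_T-\bar w_k)=\Delta-n\bar w_T$, the three estimates combine to

$$k\,(\bar w_{k'}-\bar w_T)^T(\bar w_T-\bar w_k)\ge\frac nT\Big(f_k-B-\frac T{k'}\big(f_{k'}+\tfrac B2\big)\Big).$$

The right side is positive, because (12) gives

$$\frac T{k'}\big(f_{k'}+\tfrac B2\big)\le\frac{5i\,(5i+\frac12)}{5i-1}\,B\le(5i+2)B\le(5j-3)B<f_k-B .$$

This proves (13).

All $\bar w_t$ lie in the convex hull of the samples, so their differences lie in a space of dimension at most $L-1$. Such a space contains at most $L$ vectors with pairwise negative scalar products. By (13), each nonempty subset of $\mathcal X$ therefore occurs as $\mathcal X'(k_j)$ for at most $L$ indices $j$. Hence $r\le L(2^L-1)$ and $f_T\le5BL2^L$. Proposition 1 completes the proof. □

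**Theorem 3.** *Every $x\in\mathcal X'(t)$ satisfies*

$$w_*^Tx-\rho_*\le\frac{25R^2}{\rho_*\sqrt t}\ .$$

*In particular, suppose that $w_*^Tx\ge\rho_*+\delta$ for all non-support vectors, where $\delta>0$. Then only support vectors are stored at all times $t>625R^4/(\rho_*\delta)^2$.*

*Proof.* By (4), (6) and (11),

$$w_t^Tx\le M_t=f_t+2m_t-\rho_*^2t\le\rho_*^2t+2B(1+\ln t).$$

Both $u_t$ and $x$ have a nonnegative component along $w_*$, and the orthogonal component of $x$ has length at most $R$. Hence

$$w_t^Tx=t\rho_*\,w_*^Tx+u_t^Tx\ge t\rho_*\,w_*^Tx-3R^2\sqrt t .$$

Since $1+\ln t\le2\sqrt{t/e}$, we obtain

$$t\rho_*(w_*^Tx-\rho_*)\le\big(36/\sqrt e+3\big)R^2\sqrt t\le25R^2\sqrt t .\qquad\square$$

### 3.2 Stopping Rule and Soft Margin

Iterations with a small margin error can be recognised at no extra cost.

**Corollary 1.** *Given $t_0\ge1$, stop at the first $t\ge t_0$ with $M_t-m_t\le14$. Then $t<2t_0$ and $\rho_*-\rho_t\le14/(\rho_*t)$.*

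*Proof.* By (6), some $t$ with $t_0\le t<2t_0$ has $f_t\le B$. For this $t$, (4) and (6) give $M_t-m_t\le f_t+\eta_t\le3B/2<14$. Moreover, $\rho_*\|w_t\|\le\|w_t\|^2/t\le M_t$ holds at every $t\geq 1$, so $\rho_*-\rho_t\le(M_t-m_t)/(\rho_*t)$. □

The 2-norm soft-margin version in [1] runs OMMO with the kernel $K(x_i,x_j)+\delta_{ij}/C$, where $K(x_i,x_i)=1$. Dividing this kernel by $1+1/C$ changes no selection and gives a positive definite matrix with unit diagonal. All results above therefore hold for this version, with margins and angles measured in the corresponding feature space.

## 4 Worst-Case Datasets

In this section ties are broken in favour of the sample with the smallest index. We fix an arbitrary $\rho_*\in(0,1)$.

**Theorem 4.** *Let $J\ge4$ and $T\ge2\cdot100^J$ be integers. There is a dataset of $3J+2$ unit vectors with maximum margin $\rho_*$ such that*

$$\rho_*-\rho_t\ge\min\Big\{\rho_*,\ \frac{R^2J}{2\rho_*t}\Big\}\qquad\text{whenever}\quad(1-100^{-J})\,T\le t\le T .$$

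*Proof.* The samples form blocks, which the algorithm learns one after another. Each block lowers the scores of all later blocks by a constant. From the third block on, the first block absorbs the forgetting steps.

*Construction.* Let $N=\lfloor T/(2\cdot100^J)\rfloor$ and $N_j=100^{J-j}N$ for $1\le j\le J$. The numbers $N_1,\dots,N_{J-1}$ are even and at least 100. Put

$$D=N_1+1+\tfrac12\sum_{j=2}^{J-1}N_j\le2N_1-1 ,$$

and let $N_0$ be the odd number in $\{T-D,\,T-D+1\}$. Since $T\ge200N_1$, we have $N_j\ge100N_{j+1}$ for $0\le j<J$.

Set $a_j=1/(5N_j)$ and $c_j=1-a_j$. There are vectors $v_0,\dots,v_J$ with

$$v_j^Tv_j=a_j,\qquad v_i^Tv_j=-4a_i\quad(i<j).$$

Indeed, after scaling this matrix to unit diagonal, its entry $(i,j)$, $i\ne j$, has absolute value at most $4\cdot10^{-|i-j|}$. These values sum to at most $8/9$ in each row, so the matrix is positive definite.

Take orthonormal vectors $w_*,e,e_j,e_j'$ that are orthogonal to all $v_i$, and define the unit vectors

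$$y_j^\pm=v_j\pm\sqrt{c_j}\,e_j\quad(0\le j\le J),\qquad z_j=v_j+\sqrt{c_j}\,\Big(\tfrac12e_j+\tfrac{\sqrt3}2e_j'\Big)\quad(3\le j\le J).$$

Block $j$ is the list $y_j^+,y_j^-$, preceded by $z_j$ if $j\ge3$. We list blocks $0,\dots,J$ and then $e,-e$. Each of these $3J+2$ vectors $y$ defines a sample $\rho_*w_*+Ry$. The last two samples have midpoint $\rho_*w_*$, so the optimal direction is $w_*$ and the maximum margin is $\rho_*$.

*Scores.* Write $\alpha(y)$ for the current counter of $y$, and let $n_j$ be the sum of the counters in block $j$. Put

$$q_j=\frac{n_j}{N_j},\qquad d_j=\alpha(y_j^+)-\alpha(y_j^-)+\tfrac12\alpha(z_j),\qquad U=-\frac45\sum_jq_j ,$$

where $\alpha(z_j)=0$ for $j\le2$. For the sample $x$ defined by $y$, define the *score* $S(y)$ by

$$w_t^Tx=\rho_*^2t+R^2\big(U+S(y)\big). \tag{14}$$

The algorithm selects by score. Direct computation gives

$$S(y_j^\pm)=\mu_j\pm c_jd_j,\qquad S(z_j)=\mu_j+c_j\big(\tfrac12d_j+\tfrac34\alpha(z_j)\big),$$

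where

$$\mu_j=q_j+\frac45\sum_{l>j}\Big(1-\frac{N_l}{N_j}\Big)q_l . \tag{15}$$

While $e$ and $-e$ are not stored, both have score $-U$, which is positive for $t\ge1$.

Of the two vectors $y_j^\pm$, call the one with the larger score *upper* and the other *lower*; if $d_j=0$, either may be called upper. For $j\le2$ the upper vector has counter at least $n_j/2$, so it is stored whenever $n_j>0$.

*Phase $j$* consists of the times at which $j$ is the highest block with $n_j>0$. In phase $j<J$ we have $\mu_j=q_j$, and all vectors in later blocks have score 0. We will check by induction that $|d_j|\in\{1,2\}$, and that all vectors in earlier blocks, as well as $z_j$, have positive score. The lower vector of block $j$ has score $q_j-c_j|d_j|$. This gives two rules.

- If $n_j<N_j$, or if $n_j=N_j$ and $|d_j|=2$, this score is negative. The lower vector of block $j$ is learnt.
- If $n_j\ge N_j$ and $|d_j|=1$, this score is positive. The first vector of block $j+1$ is learnt, and the phase ends.

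*Phase 0.* At $t=1$ we have $n_0=d_0=1$. Learning the lower vector and forgetting the upper one raises $n_0$ by 1 and alternates $|d_0|$ between 1 and 2. Thus $|d_0|=1$ exactly when $n_0$ is odd, and the phase lasts $N_0$ iterations. Its last iteration learns $y_1^+$ and leaves $n_0=N_0-1$ and $d_0=0$.

*Phase 1.* This phase starts with $n_1=d_1=2$. Both vectors of block 0 have score $\mu_0>0$, and by (15)

$$\mu_0-\mu_1\le1-\frac{q_1}5=1-a_1n_1<c_1 .$$

So the upper vector of block 1 is always the one forgotten. As in phase 0, $|d_1|=1$ for odd $n_1$ and $|d_1|=2$ for even $n_1$. The phase runs through $n_1=2,3,\dots,N_1+1$ and lasts $N_1$ iterations. Its last iteration learns $y_2^+$ and leaves $q_1=1$ and $d_1=0$.

*First iteration of phase 2.* Now $n_2=d_2=2$, and $S(y_2^+)=2+8a_2>2$. The scores in blocks 0 and 1 are positive and at most $1+\frac45\cdot1.02<2$. Hence $y_2^+$ is forgotten and $y_2^-$ is learnt, which gives $n_2=3$ and $d_2=-1$.

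*The remaining iterations.* We claim that from now on the following holds in phase $j$, for $2\le j\le J-1$:

$$\begin{gathered}q_0\ge0.99,\qquad |d_0|\le1,\qquad q_1=1,\qquad d_1=0,\\ |d_i|=1\ \text{ and }\ q_i\le1.01\quad(2\le i\le j),\qquad q_i\ge1\quad(2\le i<j),\qquad\alpha(z_i)=2\quad(3\le i\le j).\end{gathered} \tag{16}$$

This is true initially. Suppose it holds at some time. For $1\le i\le j$, (15) gives

$$\mu_0-\mu_i\ge q_0+0.792\sum_{l=1}^iq_l-q_i\ge0.99+0.792\,(i-1)-0.208\cdot1.01\ge0.77\,i .$$

A score in block $i$ exceeds $\mu_i$ by at most 0 for $i=1$, by at most 1 for $i=2$, and by at most 2 for $i\ge3$. So an upper vector of block 0 is forgotten, which preserves $|d_0|\le1$.

The scores required to be positive are indeed positive. In block 0 they are at least $\mu_0-1\ge0.77$. In a block $i$ with $1\le i<j$ they are at least $q_i-c_i>0$. For $j\ge3$ we also have $S(z_j)\ge c_j$.

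The two rules therefore apply. Learning the lower vector of block $j$ raises $n_j$ by 2, to at most $N_j+1$, and reverses the sign of $d_j$. Learning $z_{j+1}$ happens only when $q_j\ge1$, and it gives $n_{j+1}=2$ and $d_{j+1}=1$.

Thus phase 2 runs through $n_2=2,3,5,\dots,N_2+1$, and each phase $j\ge3$ runs through $n_j=2,4,\dots,N_j$. Phases $2,\dots,J-1$ together last $D-N_1$ iterations. Throughout them,

$$n_0\ge N_0-1-(D-N_1)\ge N_0-N_1\ge0.99N_0 .$$

This completes the induction for (16).

*Conclusion.* Phase $J-1$ lasts $50N$ iterations and ends at time $N_0+D\in\{T,T+1\}$. Since $100^{-J}T<4N$, it contains every $t$ in the statement. In this phase the vectors of block $J$ have score 0, and (16) gives

$$U\le-\tfrac45(J-1.01)\le-J/2 .$$

By (14), $m_t\le\rho_*^2t-R^2J/2$. If $m_t\le0$, then $\rho_*-\rho_t\ge\rho_*$. Otherwise

$$\rho_t\le \frac{m_t}{\rho_*t}\le\rho_*-\frac{R^2J}{2\rho_*t}\ .\qquad\square$$

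Theorem 4 shows that the fraction of exceptional iterations in Theorem 1 cannot decay faster than exponentially in $s$. It also shows that the constant in Theorem 2 must grow at least linearly in $L$. Choosing $J$ as large as possible gives the exact rate.

**Corollary 2.** *Let $t\ge2\cdot10^8$ and $\rho_*^2t\ge\ln t$. Then the supremum over all datasets of unit vectors with maximum margin $\rho_*$ satisfies*

$$\frac1{12}\cdot\frac{R^2\ln t}{\rho_*t}\ \le\ \sup_{\mathcal X}\,(\rho_*-\rho_t)\ \le\ 10\cdot\frac{R^2\ln t}{\rho_*t}\ .$$

*The lower bound holds already for a dataset of at most $\ln t$ samples.*

*Proof.* The upper bound follows from (10). For the lower bound, apply Theorem 4 with $T=t$ and $J=\lfloor\log_{100}(t/2)\rfloor\ge4$. This $J$ satisfies $J\ge(\ln t)/6$ and $3J+2\le\ln t$. □

Finally, the angle bound in Theorem 1 and the time bound in Theorem 3 are sharp up to absolute constants.

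**Proposition 3.** *(a) For every $t\ge1$ there is a dataset with maximum margin $\rho_*$ on which $\tan\gamma_t\ge R/(\rho_*\sqrt t)$.*

*(b) Let $0<\delta\le(1-\rho_*)/2$ and $\tau=R^4/(8\rho_*^2\delta^2)\ge2$. There is a dataset with maximum margin $\rho_*$ whose only non-support vector $x^\circ$ has $w_*^Tx^\circ=\rho_*+\delta$ and is stored at some time $t>\tau$.*

*Proof.* Let $n\ge2$, and let $w_*,e,e_1,\dots,e_{2n}$ be orthonormal. Take the samples $x_i=\rho_*w_*+Re_i$ for $1\le i\le2n$, followed by $\rho_*w_*\pm Re$. The algorithm learns the first $x_i$ that is not stored, as long as there is one. The counters at times $1,2,3$ are $(1)$, $(0,2)$ and $(2,1)$. For $4\le t\le2n+1$ they are $(1,\dots,1,2)$ with $t-1$ entries.

For $t\le2n+1$ we thus have $\sum_i\alpha_i(t)^2\ge t$ and $w_*^Tw_t=\rho_*t$. This proves (a).

For (b), take $n=\lfloor\tau\rfloor$ and append the sample

$$x^\circ=(\rho_*+\delta)w_*-\frac{R^\circ}{\sqrt n}\sum_{i=n+1}^{2n}e_i,\qquad R^\circ=\sqrt{1-(\rho_*+\delta)^2}\ge\frac R{\sqrt2}\ .$$

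Up to time $2n+1$, the run is unchanged until $x^\circ$ is learnt. During this period the minimum of $w_t^Tx$ over the other samples is $\rho_*^2t$, while

$$w_t^Tx^\circ-\rho_*^2t=t\rho_*\delta-\frac{RR^\circ}{\sqrt n}\sum_{i=n+1}^{2n}\alpha_i(t).$$

This is positive for $1\le t\le n$. If $x^\circ$ has not been learnt earlier, then at $t=2n+1$ the sum equals $n+1$. The expression is then negative, because $2\rho_*\delta\sqrt n\le RR^\circ$. Hence $x^\circ$ is learnt in some iteration $t\ge n+1>\tau$, and it is stored at time $t+1$. □

## 5 Conclusions

We showed that the worst-case margin error of OMMO is of exact order $(1-\rho_*^2)\ln t/(\rho_*t)$. The $\mathcal O(1/t)$ rate anticipated in [1] holds for the margin outside an exponentially small fraction of the iterations, and a simple stopping rule finds an iteration at which it holds. The worst-case angle is of order $R/(\rho_*\sqrt t)$, and removing all non-support vectors takes of order $R^4/(\rho_*\delta)^2$ iterations in the worst case.

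Two questions remain open. For $L$ samples, the best constant in the $\mathcal O(1/t)$ bound lies between the orders $L$ and $L2^L$, and we have not closed this gap. We also do not know whether bounding the dimension of the feature space alone removes the logarithm.

## References

1. Labusch, K., Timm, F., Martinetz, T.: Simple incremental one-class support vector classification. In: Pattern Recognition (DAGM Symposium), Springer (2008)
2. Schölkopf, B., Platt, J.C., Shawe-Taylor, J., Smola, A.J., Williamson, R.C.: Estimating the support of a high-dimensional distribution. Neural Computation **13**(7) (2001) 1443–1471
3. Krauth, W., Mézard, M.: Learning algorithms with optimal stability in neural networks. J. Phys. A **20** (1987) L745–L752
4. Martinetz, T.: MaxMinOver: A simple incremental learning procedure for support vector classification. In: IJCNN (2004) 2065–2070
5. Martinetz, T.: MinOver revisited for incremental support-vector-classification. In: DAGM Symposium, LNCS 3175, Springer (2004) 187–194
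6. Martinetz, T., Labusch, K., Schneegaß, D.: SoftDoubleMaxMinOver: Perceptron-like training of support vector machines. IEEE Trans. Neural Networks **20**(7) (2009)
7. Binder, T., Martinetz, T.: On the boundedness of an iteration involving points on the hypersphere. Int. J. Comput. Geom. Appl. **22** (2012)
8. Clarkson, K.L.: Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. ACM Trans. Algorithms **6**(4) (2010)
9. Gärtner, B., Jaggi, M.: Coresets for polytope distance. In: Symposium on Computational Geometry (2009)
10. Lacoste-Julien, S., Jaggi, M.: On the global linear convergence of Frank–Wolfe optimization variants. In: NIPS (2015)
11. Bomze, I.M., Rinaldi, F., Zeffiro, D.: Active set complexity of the away-step Frank–Wolfe algorithm. SIAM J. Optim. **30** (2020); arXiv:1912.11492
12. Ji, Z., Srebro, N., Telgarsky, M.: Fast margin maximization via dual acceleration. In: ICML (2021)
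13. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In: ICML (2013)
14. Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: COLT (2019)
15. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023)
16. Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980 (2026)
17. John, F., Nirenberg, L.: On functions of bounded mean oscillation. Comm. Pure Appl. Math. **14** (1961) 415–426
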